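# Minor-Closed Polynomial Classes Remain Polynomial in Non-Clausal Form

Claude

*Autonomous unpublished manuscript*

## Abstract

The Horn non-clausal formulas of Imaz are the formulas whose clausal form, which may be exponentially large, is Horn. Imaz proved that their satisfiability is polynomial and proposed lifting further clausal classes to non-clausal (NC) form. We lift all minor-closed classes at once. A class is *minor-closed* if it is closed under renaming variables, deleting clauses and literals, and shortening implication chains. Its *lift* consists of the NC formulas whose reduced clausal form belongs to it.

Firstly, we prove that satisfiability for a minor-closed class and for its lift are equivalent under polynomial-time Turing reductions. Inputs are promised to lie in the class concerned, and no complexity assumption is needed.

Secondly, for polynomial classes closed just under renaming and deletion, we obtain a quasi-polynomial algorithm for the lift, assuming a non-uniform Exponential Time Hypothesis.

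Thirdly, both results follow from one algorithm. If a clausal formula on $n$ variables excludes an explicit obstruction of order $k$, the algorithm finds a model or an unsatisfiable subformula in $n^{O(k)}$ steps. It uses an oracle for falsified clauses and a solver for formulas obtained by deletion.

Finally, we show that the exponent $O(k)$ is optimal in this oracle model, and that closure under literal deletion cannot be dropped unless P = NP.

**Field:** *Automated Reasoning in Propositional Logic.*

## 1 Introduction

Polynomial classes for satisfiability have mostly been studied in clausal form, while knowledge is often written with nested connectives. Imaz [8] connected the two settings by introducing the class $\mathbb{H_{NC}}$ of Horn non-clausal formulas. These are exactly the formulas that distributivity turns into Horn formulas, and their satisfiability is polynomial even though the Horn formula obtained may be exponentially larger.

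The same construction makes sense for any clausal class $\mathbb K$: take the NC formulas whose clausal form is in $\mathbb K$. We call the resulting class $\mathrm{NC}(\mathbb K)$. Lifting other polynomial classes in this way is proposed in [8] as a research programme. Behind that programme lies a general question:

> When does a polynomial algorithm for $\mathbb K$ yield a polynomial algorithm for $\mathrm{NC}(\mathbb K)$?

The two obvious methods fail. Distributivity takes exponential space, and a translation with auxiliary variables need not produce a member of $\mathbb K$. For a particular class one can try to adapt its algorithm, as [8] does for unit resolution. We show that, under natural closure conditions, nothing about that algorithm needs to be known.

Firstly, we prove that **satisfiability for $\mathbb K$ and for $\mathrm{NC}(\mathbb K)$ are polynomially equivalent whenever $\mathbb K$ is minor-closed** (Theorem 3.5). The Horn, renamable Horn, 2-CNF, q-Horn and bounded incidence treewidth classes are all minor-closed. The theorem applies to DAGs as well as trees, and it allows tautological and subsumed clauses to be discarded before membership in $\mathbb K$ is required. Membership is a promise and is not tested.

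Secondly, we treat *hereditary* classes, which need only be closed under renaming and deletion. Under a non-uniform Exponential Time Hypothesis, the lift of every polynomial hereditary class is quasi-polynomial (Theorem 3.6).

Thirdly, we identify the only obstacle to lifting. A *$k$-obstruction* is a small formula whose subformulas encode all 3-SAT instances on $k$ variables. If a clausal formula on $n$ variables contains no $k$-obstruction, then it suffices to generate $n^{O(k)}$ of its clauses (Theorem 3.8). The proof uses matching theory to split the formula into parts that interact in a Horn-like way, once $O(k)$ literals are fixed.

Fourthly, we derive a polynomial bound on the size of minimal unsatisfiable formulas in every minor-closed class that is not NP-hard. We also show that the exponent $O(k)$ cannot be improved in our oracle model, and that a polynomial class that is not closed under literal deletion can have an NP-hard lift.

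Section 2 fixes the notation. Section 3 defines the lifted classes and states the main theorems. Section 4 gives the algorithm and its analysis. Section 5 proves the additional properties. Sections 6 and 7 discuss related and future work, and Section 8 concludes.

## 2 Background, Notation and Terminology

Throughout, formulas are over $n\ge2$ variables, and $\overline\ell$ is the complement of a literal $\ell$.

**Definition 2.1.** A *clause* is a set of literals without a complementary pair. A *clausal formula* is a set $\Phi$ of clauses, and $\mathrm{lit}(\Phi)$ is the set of its literals. For a set $\tau$ of literals, $\Phi\wedge\tau$ is $\Phi$ together with the unit clauses of $\tau$. The *backbone* $\mathrm{bb}(\Phi)$ of a satisfiable formula is the set of literals true in all its models.

In a 3-SAT instance, each clause has exactly three literals.

**Definition 2.2.** An *NC formula* is a tree or DAG built from literals and constants with $\wedge$ and $\vee$. Inner negations can be pushed to the variables in linear time, so we omit them. Its size is $|\varphi|$.

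The *clausal form* $cl(\varphi)$ is the family of literal sets obtained by distributing $\vee$ over $\wedge$. The *reduced clausal form* $cl^\circ(\varphi)$ consists of the inclusion-minimal members of $cl(\varphi)$ that have no complementary pair. Clearly $\varphi\equiv cl^\circ(\varphi)$.

**Definition 2.3.** A *conflict oracle* for a clausal formula $\Phi$ receives a consistent set $\alpha$ of literals. It returns a clause $C\in\Phi$ with $\overline\ell\in\alpha$ for all $\ell\in C$, or reports that there is none.

**Lemma 2.4.** *Given an NC formula $\varphi$, a conflict oracle for $cl^\circ(\varphi)$ can be implemented in time $O(n|\varphi|)$ per call.*

*Proof.* Regard the $2n$ literals as independent inputs. Then $\varphi$ and $cl(\varphi)$ compute the same monotone function. Hence a set $C$ of literals includes a member of $cl(\varphi)$ iff $\varphi$ evaluates to 0 when the literals in $C$ are 0 and all others are 1.

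Apply this test to $C=\{\overline\ell:\ell\in\alpha\}$. If it fails, report that there is no clause. Otherwise, drop literals from $C$ one at a time whenever the test still succeeds. The result is a minimal member of $cl(\varphi)$. It has no complementary pair because $\alpha$ is consistent. ∎

**Complexity.** For a class $\mathbb K$ of formulas, $\mathrm{SAT}(\mathbb K)$ is the satisfiability problem for inputs promised to be in $\mathbb K$. The class is *polynomial* if this problem has a polynomial-time algorithm. A reduction to $\mathrm{SAT}(\mathbb K)$ may only ask about members of $\mathbb K$.

**Matchings.** We use two classical facts [5, 14]. Here $\mathrm{odd}(H)$ is the number of components of a graph $H$ that have an odd number of vertices.

- The symmetric difference of two matchings is a vertex-disjoint union of alternating paths and cycles. The ends of the paths are the vertices covered by exactly one of the two matchings.
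- *(Tutte–Berge.)* The number of vertices missed by a maximum matching of $H$ equals $\max_{A\subseteq V(H)}(\mathrm{odd}(H-A)-|A|)$. A maximum matching and a maximizing set $A$ can be computed in polynomial time.

## 3 The Lifted Classes

### 3.1 Hereditary and Minor-Closed Classes

**Definition 3.1.** A clausal formula $\Phi'$ is a *reduct* of $\Phi$ if there is an injection $f:\Phi'\to\Phi$ with $C\subseteq f(C)$ for all $C\in\Phi'$. In other words, $\Phi'$ arises by deleting clauses and literal occurrences.

A clausal class is *hereditary* if it is closed under reducts and under injective renaming of variables. Renaming preserves signs.

**Definition 3.2.** Suppose that a variable $z$ occurs in exactly two clauses, $(a\vee z)$ and $(\overline z\vee b)$, where $a$ and $b$ are literals on different variables. *Smoothing* $z$ replaces these two clauses with $(a\vee b)$.

A hereditary class is *minor-closed* if it is closed under smoothing.

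**Example 3.3.** A formula is q-Horn [1, 2] if its literals admit weights $\beta(\ell)\in[0,1]$ such that $\beta(\ell)+\beta(\overline\ell)=1$ and each clause has total weight at most 1. The same weights remain valid after deletion and smoothing, so this polynomial class is minor-closed. Restricting the permitted weights gives the same conclusion for Horn, dual Horn, renamable Horn and 2-CNF formulas.

The formulas of incidence treewidth at most a fixed $w$ also form a polynomial class [19]. It is minor-closed because deletion and smoothing produce minors of the incidence graph. □

**Definition 3.4.** The *lift* of a clausal class $\mathbb K$ is
$$\mathrm{NC}(\mathbb K)=\{\varphi : cl^\circ(\varphi)\in\mathbb K\}.$$

For hereditary classes, using $cl^\circ$ in place of $cl$ can only enlarge the lift. In particular, the lift of the Horn class includes $\mathbb{H_{NC}}$.

### 3.2 Relating $\mathrm{NC}(\mathbb K)$ to $\mathbb K$

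We state the main results here and prove them afterwards.

**Theorem 3.5.** *For every minor-closed class $\mathbb K$, the problems $\mathrm{SAT}(\mathbb K)$ and $\mathrm{SAT}(\mathrm{NC}(\mathbb K))$ are equivalent under polynomial-time Turing reductions. In particular, $\mathbb K$ is polynomial iff $\mathrm{NC}(\mathbb K)$ is polynomial.*

*Proof.* See Subsection 3.3. ∎

By *non-uniform ETH* we mean the following version of the hypothesis of [11]: there is $\varepsilon>0$ such that, for all sufficiently large $k$, 3-SAT on $k$ variables has no Boolean circuit of size at most $2^{\varepsilon k}$.

**Theorem 3.6.** *Assume non-uniform ETH. If $\mathbb K$ is hereditary and polynomial, then $\mathrm{SAT}(\mathrm{NC}(\mathbb K))$ is solvable in time $n^{O(\log n)}|\varphi|$.*

*Proof.* See Subsection 3.3. ∎

Both theorems rest on the following notion.

**Definition 3.7.** Let $k\ge2$, and let $x_1,y_1,\dots,x_k,y_k$ be literals on $2k$ distinct variables. A *$k$-obstruction* consists of:

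- all three-element subsets of $\{x_1,y_1,\dots,x_k,y_k\}$, taken as clauses; and
- for each $i$, a chain $(\overline{x_i}\vee z_1),(\overline{z_1}\vee z_2),\dots,(\overline{z_r}\vee\overline{y_i})$, where the $z_j$ are literals on distinct new variables private to this chain.

The length $r\ge0$ may depend on $i$. For $r=0$ the chain is the clause $(\overline{x_i}\vee\overline{y_i})$. The obstruction is *plain* if all its chains have $r=0$.

A clausal formula is *$k$-free* if none of its reducts is a $k$-obstruction.

**Theorem 3.8.** *There is an algorithm with the following property. It is given $k\ge2$, a conflict oracle for a $k$-free formula $\Phi$ on $n$ variables, and a solver for the satisfiability of explicitly written reducts of $\Phi$. It returns a model of $\Phi$ or an unsatisfiable subset of $\Phi$. It takes $n^{O(k)}$ steps, counting each call to the oracle or the solver as one step.*

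*Proof.* See Section 4. ∎

The constant in the exponent is absolute, and the bound does not depend on the number of clauses of $\Phi$.

### 3.3 Formal Proofs

**Lemma 3.9.** *Given a $k$-obstruction $O$ and a 3-SAT instance $F$ on $k$ variables, one can compute in polynomial time a subset of $O$ that is satisfiable iff $F$ is.*

*Proof.* Let the variables of $F$ be $p_1,\dots,p_k$. Replace $p_i$ with $x_i$ and $\overline{p_i}$ with $y_i$, and add all the chains. The $i$-th chain can be satisfied by a choice of its private variables iff $x_i$ and $y_i$ are not both true.

Thus a model of $F$ gives a model of the new formula by setting $x_i=p_i$ and $y_i=\overline{p_i}$. Conversely, a model of the new formula gives a model of $F$ by setting $p_i=x_i$. ∎

**Proof of Theorem 3.5.** If $\Phi\in\mathbb K$, then $cl^\circ(\Phi)\subseteq\Phi$. So $\mathbb K\subseteq\mathrm{NC}(\mathbb K)$, which gives one reduction. For the other there are two cases.

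*Case 1: for some $k$, all members of $\mathbb K$ are $k$-free.* Given $\varphi\in\mathrm{NC}(\mathbb K)$, apply Theorem 3.8 to $\Phi=cl^\circ(\varphi)$, with the oracle of Lemma 2.4. Every solver call concerns a reduct of $\Phi$, and hence a member of $\mathbb K$. Since $k$ is constant, this is a polynomial-time reduction.

*Case 2: there is no such $k$.* By deletion and smoothing, $\mathbb K$ contains a plain $3k$-obstruction for every $k$. Each pair $\{x_i,y_i\}$ has one of three sign types: positive, negative or mixed. So $\mathbb K$ contains a plain $k$-obstruction whose pairs all have the same type.

One type occurs for infinitely many $k$. By deletion and renaming, $\mathbb K$ contains all plain obstructions of that type. These are constructible in polynomial time, so Lemma 3.9 reduces 3-SAT to $\mathrm{SAT}(\mathbb K)$. Satisfiability of arbitrary NC formulas is in NP, and therefore also reduces to $\mathrm{SAT}(\mathbb K)$. ∎

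**Proof of Theorem 3.6.** Suppose that a member of $\mathbb K$ on $n$ variables has a $k$-obstruction $O$ as a reduct. Then $O$ has size polynomial in $n$, and all its subsets are in $\mathbb K$.

Hard-wire $O$ into the reduction of Lemma 3.9, and follow it with the polynomial algorithm for $\mathbb K$. This gives a circuit of size at most $n^d$ for 3-SAT on $k$ variables, where $d$ depends only on $\mathbb K$. By hypothesis, either $k$ is below a fixed constant or $2^{\varepsilon k}<n^d$.

Hence there is a constant $b\ge2$ such that all members of $\mathbb K$ on $n$ variables are $\lceil b\log_2 n\rceil$-free. Apply Theorem 3.8 and Lemma 2.4 with this value of $k$. ∎

## 4 Lazy Clause Generation for $k$-Free Formulas

The algorithm stores the clauses that show new combinations of at most three literals. There are only polynomially many of these. The difficulty is to decide which of the remaining clauses are needed.

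**Definition 4.1.** Let $\Psi_0$ be a clausal formula.

- A set of literals is *frequent* if it is included in at least $n^3$ clauses of $\Psi_0$.
- A clause is *familiar* if all its subsets of size at most 3 are frequent.
- A formula $\Psi\supseteq\Psi_0$ is *admissible* if each clause in $\Psi\setminus\Psi_0$ is familiar or a unit clause.

**Theorem 4.2.** *From a $k$-free formula $\Psi_0$ one can compute, in time $n^{O(k)}(|\Psi_0|+1)^{O(1)}$, a family $\mathcal F$ of $n^{O(k)}$ sets of literals with the following property.*

*Let $\Psi$ be admissible and satisfiable, and let $\Theta$ be a set of familiar clauses such that $\Psi\wedge\Theta$ is unsatisfiable. Then there are $\pi\in\mathcal F$ and $C\in\Theta$ such that $\Psi\wedge\pi$ is satisfiable and $\Psi\wedge\pi\wedge C$ is not.*

*Proof.* See Subsections 4.2–4.4. ∎

Thus, whenever many familiar clauses jointly contradict $\Psi$, a single one of them already does so under one of a few precomputed assumptions.

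### 4.1 The Algorithm

**Principle.** The algorithm keeps explicit formulas $\Psi_0\subseteq\Psi\subseteq\Phi$ and works in phases. During a phase $\Psi_0$ is fixed, and only familiar clauses are added to $\Psi$. A new unfamiliar clause is added to $\Psi_0$ and starts the next phase.

**Pseudo-Code.**

> **LIFT**
>
> 1. $\Psi_0\leftarrow\emptyset$.
> 2. Compute $\mathcal F$ from $\Psi_0$, and set $\Psi\leftarrow\Psi_0$.
> 3. If **TEST**$(\emptyset)$ is false, return the unsatisfiable set $\Psi$.
> 4. Set $\alpha\leftarrow\emptyset$. For each variable $x$, add $x$ to $\alpha$ if **TEST**$(\alpha\cup\{x\})$ is true, and add $\overline x$ otherwise.
> 5. Call **ASK**$(\alpha)$. If it finds no clause, return the model $\alpha$.
>
> **TEST**$(\alpha)$. While some $\pi\in\mathcal F$ is such that $\Psi\wedge\alpha\wedge\pi$ is satisfiable and **ASK**$(\mathrm{bb}(\Psi\wedge\alpha\wedge\pi))$ returns a clause, add that clause to $\Psi$. Then return whether $\Psi\wedge\alpha$ is satisfiable.
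>
> **ASK**$(\beta)$. Call the conflict oracle on $\beta$. If it returns a clause that is neither familiar nor in $\Psi_0$, add that clause to $\Psi_0$ and restart **LIFT** at line 2. Otherwise return the oracle's answer.

**Proof of Theorem 3.8, given Theorem 4.2.**

*Correctness.* Since $\Psi_0\subseteq\Phi$, the formula $\Psi_0$ is $k$-free. In a given phase, let $\Theta$ be the set of all familiar clauses of $\Phi$, and put $\Phi_0=\Psi_0\cup\Theta$. Then $\Psi\subseteq\Phi_0$ throughout the phase.

When **TEST**$(\alpha)$ returns, its answer is true iff $\Phi_0\wedge\alpha$ is satisfiable. A negative answer is correct because $\Psi\subseteq\Phi_0$. If a positive answer were wrong, Theorem 4.2 would apply to the admissible formula $\Psi\wedge\alpha$. It would give a clause of $\Theta$ falsified by one of the backbones examined, so the loop would not have ended.

Hence line 3 is correct, and line 4 produces a model of $\Phi_0$. In line 5, either this is a model of $\Phi$, or the oracle returns a clause outside $\Phi_0$ and a new phase begins.

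*Complexity.* Each restart increases the number of clauses of $\Psi_0$ that include some not yet frequent set of at most three literals. So there are at most $n^3(2n+1)^3$ restarts, and $|\Psi_0|$ obeys the same bound.

Within a call of **TEST**, adding a clause for $\pi$ makes $\Psi\wedge\alpha\wedge\pi$ unsatisfiable. Thus at most $|\mathcal F|$ clauses are added in that call. Each phase has at most $n+1$ such calls.

A backbone is computed with at most $2n$ satisfiability tests. Every test concerns a formula $\Psi\wedge\tau$. If $\tau$ is inconsistent, the answer is immediate. Otherwise, delete the clauses satisfied by $\tau$ and the literals falsified by $\tau$, and pass the resulting reduct of $\Phi$ to the solver. The total number of steps is $n^{O(k)}$. ∎

### 4.2 The Matching Graph

For the rest of this section, fix a $k$-free formula $\Psi_0$.

**Definition 4.3.** The graph $G$ has as vertices the $2n$ literals and two *twins* $d_D,d'_D$ for each $D\in\Psi_0$. Its edges join:

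1. each literal to its complement, and each $d_D$ to $d'_D$;
2. both twins of $D$ to every literal of $D$;
3. any two literals that form a frequent pair.

The edges in (1) form a perfect matching $M$. An *item* is a variable or a clause of $\Psi_0$. We identify each item with its edge in $M$.

Every familiar clause is a clique of $G$. The twins will ensure that disjoint alternating paths do not use the same clause twice.

**Lemma 4.4.** *If $C$ is familiar, $S\subseteq C$, and $G-S$ has a perfect matching, then $|S|\le2k-2$.*

*Proof.* Let $M'$ be a perfect matching of $G-S$. Then $M\triangle M'$ contains disjoint paths that pair up the vertices of $S$. Each starts and ends with an edge of $M$. Suppose that there are at least $k$ such paths. Choose $k$ of them, and call their ends $x_i,y_i$.

The literals along the $i$-th path have the form
$$x_i=\ell_1,\ \overline{\ell_1},\ \ell_2,\ \overline{\ell_2},\ \dots,\ \ell_s,\ \overline{\ell_s}=y_i.$$
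Here $s\ge2$, since $C$ has no complementary pair. From $\overline{\ell_j}$ to $\ell_{j+1}$, the path either follows a frequent pair or passes through the twins of a clause containing both literals.

The clauses $(\overline{\ell_j}\vee\ell_{j+1})$ form $k$ chains on disjoint sets of variables. Together with all triples of the $2k$ ends, they form a $k$-obstruction. It has at most $n+\binom n3\le n^3$ clauses.

We map these clauses injectively to clauses of $\Psi_0$ that include them. First, map each step through twins to the clause of those twins. These clauses are distinct because the paths are simple and disjoint. Every remaining pair or triple is frequent, so it can greedily be given an unused clause. Thus the obstruction is a reduct of $\Psi_0$, a contradiction. ∎

**Definition 4.5.** A set $T\subseteq V(G)$ is *closed* if it contains both or neither of each pair of twins. Its *parts* are the vertex sets of the components of $G-T$, together with the empty set. For a part $K$:

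- $I(K)$ is the set of items with both ends in $K$.
- A *port* of $K$ is a variable with one literal in $K$ and the other in $T$.
- $B(K)$ consists of the port of $K$ if $K$ has exactly one port, and is empty otherwise.

The *separator* $Z(T)$ consists of the items with both ends in $T$, and the ports of all parts that have at least two ports.

The sets $Z(T)$, $I(K)$ and $B(K)$ partition the items. Also, each clause of an admissible formula is either an item in $Z(T)$ or is included in $K\cup T$ for some part $K$. For a clause of $\Psi_0$ this follows from adjacency to its twins. For familiar and unit clauses it follows because they are cliques.

The next lemma covers all familiar clauses by few closed sets with small separators. Its exchange argument is adapted from Lovász's proof of Tutte's theorem [13].

**Lemma 4.6.** *One can compute, in time $n^{O(k)}|V(G)|^{O(1)}$, a family $\mathcal T$ of at most $(2n+1)^{2k}$ closed sets such that:*

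1. *$|Z(T)|\le3k-3$ for every $T\in\mathcal T$;*
2. *every familiar clause is included in some $T\in\mathcal T$.*

*Proof.* We carry out the following construction for every set $S$ of at most $2k-2$ literals such that $H=G-S$ has a perfect matching.

*Step 1: saturation.* Starting from $H$, repeatedly join two non-adjacent vertices whose removal leaves the current graph without a perfect matching. No such addition creates a new perfect matching. Call the final graph $H^*$.

Write $u\sim v$ if $u=v$ or $H^*-u-v$ has no perfect matching. Distinct related vertices are adjacent in $H^*$. Put $N(u)=\{v:v\sim u\}$. We claim that
$$u\sim x\quad\Longrightarrow\quad N(u)\subseteq N(x)\ \text{ or }\ N(x)\subseteq N(u).\tag{1}$$

Otherwise there are $v\in N(u)\setminus N(x)$ and $w\in N(x)\setminus N(u)$. The vertices $u,v,w,x$ are distinct. Take perfect matchings $M_1$ of $H^*-v-x$ and $M_2$ of $H^*-u-w$. Let $P$ be the path of $M_1\triangle M_2$ starting at $u$.

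- If $P$ ends at $v$, then $M_1\triangle P$ is a perfect matching of $H^*-u-x$.
- If $P$ ends at $x$, then $M_1\triangle P$ is a perfect matching of $H^*-u-v$.
- If $P$ ends at $w$, then $M_1\triangle P$ together with the edge $wx$ is a perfect matching of $H^*-u-v$.

Each case contradicts $u\sim x$ or $u\sim v$. This proves (1).

For each literal $u$ of $H$, put $X_u=\{x:N(u)\subseteq N(x)\}$. If $x,y\in X_u$, then $u\in N(x)$, so $x\in N(u)\subseteq N(y)$. Thus the members of $X_u$ are pairwise related. In particular, $H-x-y$ has no perfect matching for distinct $x,y\in X_u$.

*Step 2: the closed sets.* Let $X$ be the empty set or one of the $X_u$. Compare a perfect matching of $H$ with a maximum matching of $H-X$. Each $x\in X$ is an end of a path in their symmetric difference. The other end cannot be a vertex $y\in X$, since switching along the path would give a perfect matching of $H-x-y$. So the maximum matching misses at least $|X|$ vertices of $H-X$.

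By Tutte–Berge, we can compute $A\subseteq V(H-X)$ with $\mathrm{odd}(H-X-A)\ge|X|+|A|$. The set $T=S\cup X\cup A$ then satisfies
$$|T|-\mathrm{odd}(G-T)\le|S|\le2k-2.\tag{2}$$

If $T$ contains exactly one of two twins, remove that twin from $T$. It joins the component of the other twin, and no other component changes. Hence $|T|$ drops by one and $\mathrm{odd}(G-T)$ drops by at most one, so (2) is preserved. Repeat until $T$ is closed, and put $T$ in $\mathcal T$.

*Step 3: the separators are small.* Let $e$ count the items with both ends in $T$, and let $p(K)$ count the ports of $K$. Since $M$ is perfect, $|T|=2e+\sum_Kp(K)$ and $p(K)\equiv|K|\pmod2$. So (2) gives
$$e+\sum_K\lfloor p(K)/2\rfloor\le k-1.$$
As $p\le3\lfloor p/2\rfloor$ for $p\ge2$, we obtain $|Z(T)|\le3k-3$.

*Step 4: all familiar clauses are covered.* Let $C$ be familiar. Choose a maximal $S\subseteq C$ such that $H=G-S$ has a perfect matching. By Lemma 4.6, this $S$ is among the sets considered. If $C=S$, use $X=\emptyset$.

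Otherwise, any two literals of $C\setminus S$ are joined by an edge of $H$. By maximality of $S$, this edge is in no perfect matching of $H$, and hence in none of $H^*$. So the literals of $C\setminus S$ are pairwise related. By (1), their sets $N(\cdot)$ form a chain. Choosing $u\in C\setminus S$ with $N(u)$ smallest gives $C\setminus S\subseteq X_u$. The corresponding $T$ includes $C$, because only twins were removed in Step 2.

There are at most $(2n+1)^{2k-2}$ choices of $S$ and $2n+1$ choices of $X$. Each takes polynomially many matching computations. ∎

### 4.3 Gluing Models

In this subsection $\Psi$ is an admissible formula, $T$ is a closed set, and $Z=Z(T)$. The guiding idea is that, once $Z$ is fixed, making literals of $T$ true can harm a part only through its single port. That port plays the role of the head of a Horn clause.

**Definition 4.7.** The *literals of an item* are $x$ and $\overline x$ if the item is a variable $x$, and its members if it is a clause.

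- A set $\tau$ of literals *fixes* a set $E$ of items if it contains a literal of each item in $E$.
- A *selection* for $E$ assigns to each item in $E$ one of its literals. We also regard it as the set of assigned literals.
- A model of a formula is *$W$-best* if it makes true every literal in $W$ that is true in some model of that formula.

**Lemma 4.8.** *Suppose that $\tau$ fixes $Z$ and that $\Psi\wedge\tau$ is satisfiable.*

1. *$\Psi\wedge\tau$ has a $T$-best model.*
2. *Let $a^*$ be such a model. For each part $K$, let $a_K$ be a model of $\Psi\wedge\tau$ that agrees with $a^*$ on $B(K)$. Let $g$ follow $a_K$ on the variables in $I(K)$, for each $K$, and follow $a^*$ elsewhere. Then $g$ is a $T$-best model of $\Psi\wedge\tau$. Moreover, every literal in $K\cup T$ that is true in $a_K$ is true in $g$.*

*Proof.* The variables outside all the $I(K)$ are exactly those having a literal in $T$. Define an assignment $a^\circ$ to them by making a literal in $T$ true iff some model of $\Psi\wedge\tau$ does so. This is well defined: a variable with both literals in $T$ belongs to $Z$ and is fixed by $\tau$. All models agree with $a^\circ$ on the variables in $Z$, and a model is $T$-best iff it extends $a^\circ$.

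Since $|B(K)|\le1$, some model agrees with $a^\circ$ on $B(K)$. Choose any such model $a_K$ for each part. Extend $a^\circ$ to $g$ by following $a_K$ on the variables in $I(K)$.

Let $\ell\in K\cup T$ be true in $a_K$. If $\ell\in T$, it is true in $a^\circ$. If its variable is in $I(K)$, it is true in $g$ by construction. Otherwise its variable is a port of $K$, and so lies in $Z\cup B(K)$, where $a_K$ and $a^\circ$ agree. In all cases $\ell$ is true in $g$.

Therefore $g$ satisfies every clause of $\Psi\wedge\tau$ that is included in some $K\cup T$. This covers the units of $\tau$. The remaining clauses are items in $Z$, and each contains a literal of $\tau$. So $g$ is a model extending $a^\circ$, and both statements follow. ∎

**Definition 4.9.** A set $E$ of items *controls* a set $W$ of literals if $\Psi\wedge\tau$ has a $W$-best model whenever $\tau$ fixes $E$ and $\Psi\wedge\tau$ is satisfiable.

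Control is preserved by enlarging $E$ or shrinking $W$. The set of all variables controls every $W$.

**Lemma 4.10.** *If $E$ controls $W$, then for every part $K$ the set $(E\cap I(K))\cup Z\cup B(K)$ controls $W\cap(K\cup T)$.*

*Proof.* Let $\tau$ fix the former set, with $\Psi\wedge\tau$ satisfiable. Take a $T$-best model $a^*$ of $\Psi\wedge\tau$. Form $\tau'$ by adding to $\tau$ all literals true in $a^*$ whose variables are not in $I(K)$.

Then $\tau'$ fixes $E$. Indeed, $\tau$ fixes the items of $E$ in $I(K)\cup Z$, and the added literals fix all other variables. A clause in $I(K')$ with $K'\ne K$ is satisfied by $a^*$ and has no variable in $I(K)$, so it contains an added literal. Since $a^*$ satisfies $\Psi\wedge\tau'$, this formula has a $W$-best model $a$.

Now let $\ell\in W\cap(K\cup T)$ be true in some model $b$ of $\Psi\wedge\tau$. The models $b$ and $a^*$ agree on $B(K)$, which is fixed by $\tau$. Apply Lemma 4.8 with $b$ on the part $K$ and $a^*$ on all other parts. The resulting model satisfies $\Psi\wedge\tau'$ and makes $\ell$ true. Hence $a$ makes $\ell$ true, and $a$ is the required best model of $\Psi\wedge\tau$. ∎

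A set $\Theta$ of familiar clauses is partitioned according to the parts. For $K\ne\emptyset$, let $\Theta_K$ consist of the clauses that meet $K$. Let $\Theta_\emptyset$ consist of the clauses included in $T$. In both cases $\mathrm{lit}(\Theta_K)\subseteq K\cup T$.

**Lemma 4.11.** *Let $\sigma$ be a selection for a set $\Gamma$ of items, and let $L$ be a part. Suppose that $\Psi\wedge\sigma\wedge\Theta$ is unsatisfiable and $\Psi\wedge\sigma\wedge\Theta_L$ is satisfiable.*

*Then there are a part $K\ne L$ and a selection $\sigma'$ for $\Gamma\cup Z\cup B(L)\cup B(K)$, extending $\sigma$, such that $\Psi\wedge\sigma'$ is satisfiable and $\Psi\wedge\sigma'\wedge\Theta_K$ is not.*

*Proof.* Take a model $a_L$ of $\Psi\wedge\sigma\wedge\Theta_L$. Using literals true in $a_L$, extend $\sigma$ to a selection $\tau$ for $\Gamma\cup Z\cup B(L)$. Let $a^*$ be a $T$-best model of $\Psi\wedge\tau$. It agrees with $a_L$ on $B(L)$.

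For each $K\ne L$, extend $\tau$ to a selection $\sigma_K$ that also gives $B(K)$ its value in $a^*$. Then $a^*$ satisfies $\Psi\wedge\sigma_K$.

If every $\Psi\wedge\sigma_K\wedge\Theta_K$ had a model $a_K$, Lemma 4.8 would glue these models and $a_L$ into a model of $\Psi\wedge\tau\wedge\Theta$. This is impossible, so some $\sigma_K$ is as required. ∎

### 4.4 Formal Proof of Theorem 4.2

Put $c=3k$. If $n\le c$, the family of all $2^n\le n^{3k}$ total assignments satisfies the theorem. So assume $n>c$, and let $\mathcal T$ be given by Lemma 4.6. For each $T\in\mathcal T$ the graph $G-T$ is non-empty, since otherwise $Z(T)$ would contain all $n$ variables.

We will repeatedly narrow down the clauses responsible for a contradiction. Moving into the largest part will require no new assumptions. Moving into any other part will require at most $c$ of them, and can happen at most $\log_2 n$ times.

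**Definition 4.12.** For a set $U$ of items and $T\in\mathcal T$, fix a component $L=L(T,U)$ of $G-T$ that maximizes $|U\cap I(L)|$. We say that $T$ *cuts* $U$ if $|U\setminus I(L)|>2c$.

The *splitting tree* has nodes labelled by pairs $(U,\Gamma)$ of sets of items. At the root, $U$ is the set of all variables and $\Gamma=\emptyset$. A node is a leaf if no $T\in\mathcal T$ cuts $U$. Otherwise, choose one such $T$ and give the node the following children:

- the *main child* $\big((U\cap I(L))\cup Z(T)\cup B(L),\ \Gamma\big)$;
- for each part $K\ne L$ with $U\cap I(K)\ne\emptyset$, the *side child* $\big(U\cap I(K),\ \Gamma\cup Z(T)\cup B(L)\cup B(K)\big)$.

The tree depends on $\Psi_0$, but not on $\Psi$ or $\Theta$.

**Lemma 4.13.** *The splitting tree has at most $n^3$ nodes, and $|\Gamma|\le c\log_2n$ at every node.*

*Proof.* Consider an internal node, and put $u=|U|$ and $r=|U\setminus I(L)|$. Then $u\ge r>2c$. Measure each child by the size of its first component. The main child has size at most $u-r+c\le u-r/2$. By the choice of $L$, each side child has size at most $u/2$. The sizes of the side children sum to at most $r$.

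We show by induction that the subtree of a node has at most $\max(1,u^3)$ nodes. This is clear for a leaf. For an internal node, the number is at most
$$1+(u-r/2)^3+ru^2/4.$$
Since $u-r/2\ge u/2$, we have $u^3-(u-r/2)^3\ge3ru^2/8$. As $ru^2/8\ge1$, the bound follows.

Along a branch, $|U|$ never increases. The set $\Gamma$ changes only at a side child, where it gains at most $c$ items while $|U|$ is at least halved and stays positive. This happens at most $\log_2n$ times. ∎

From now on, let $\Psi$ and $\Theta$ be as in Theorem 4.2.

**Lemma 4.14.** *There are a node $(U,\Gamma)$, a selection $\sigma$ for $\Gamma$, a set $\delta$ of at most $3c$ literals, and a clause $C\in\Theta$ such that $\Psi\wedge\sigma\wedge\delta$ is satisfiable and $\Psi\wedge\sigma\wedge\delta\wedge C$ is not.*

*Proof.* We descend the tree. At the current node $(U,\Gamma)$ we keep a selection $\sigma$ for $\Gamma$ and a set $\Lambda\subseteq\Theta$ such that:

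- (i) $\Psi\wedge\sigma$ is satisfiable and $\Psi\wedge\sigma\wedge\Lambda$ is not;
- (ii) $U\cup\Gamma$ controls $\mathrm{lit}(\Lambda)$.

At the root, take $\sigma=\emptyset$ and $\Lambda=\Theta$. At each node, first shrink $\Lambda$ to a minimal set satisfying (i). This preserves (ii), and $\Lambda$ stays non-empty.

*At an internal node,* use the $T$ and $L$ chosen there. If $\Psi\wedge\sigma\wedge\Lambda_L$ is unsatisfiable, move to the main child with $\sigma$ and $\Lambda_L$. Otherwise Lemma 4.11 gives a part $K\ne L$ and a selection $\sigma'$. If $U\cap I(K)\ne\emptyset$, move to the side child for $K$ with $\sigma'$ and $\Lambda_K$. If $U\cap I(K)=\emptyset$, stop. In both moves, (ii) is preserved by Lemma 4.10.

*At a leaf,* choose $T\in\mathcal T$ that includes some clause of $\Lambda$, and let $L=L(T,U)$. That clause is not in $\Lambda_L$. By minimality, $\Psi\wedge\sigma\wedge\Lambda_L$ is satisfiable, so Lemma 4.11 again gives $K\ne L$ and $\sigma'$. Since $T$ does not cut $U$, we have $|U\cap I(K)|\le2c$. Stop.

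Whenever we stop, $\sigma'$ adds at most $c$ literals to $\sigma$, and $|U\cap I(K)|\le2c$. Using literals true in a model of $\Psi\wedge\sigma'$, extend $\sigma'$ to a selection $\tau$ that also fixes $U\cap I(K)$. Then $\delta=\tau\setminus\sigma$ has at most $3c$ literals.

By (ii) and Lemma 4.10, $\Psi\wedge\tau$ has a $\mathrm{lit}(\Lambda_K)$-best model. This model falsifies some $C\in\Lambda_K$, since $\Psi\wedge\sigma'\wedge\Lambda_K$ is unsatisfiable. As the model is best, every model of $\Psi\wedge\tau$ falsifies $C$. ∎

One difficulty remains. A clause in $\Gamma$ can have up to $n$ literals, so the number of selections for $\Gamma$ need not be polynomial. We now replace each such choice of a literal with the value of at most one variable.

**The family $\mathcal F$.** For a node $(U,\Gamma)$ and $T\in\mathcal T$, define the set of variables
$$\Gamma_T=\{\text{variables in }\Gamma\}\ \cup\ \bigcup\{B(K): K\text{ is a part of }T\text{ and }I(K)\text{ contains a clause in }\Gamma\}.$$
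Then $|\Gamma_T|\le|\Gamma|\le c\log_2n$.

Let $\mathcal F$ consist of all sets $\lambda\cup\eta$, where $\lambda$ is an assignment to some $\Gamma_T$ and $\eta$ is any set of at most $4c$ literals. By Lemmas 4.6 and 4.13,
$$|\mathcal F|\le n^3\cdot(2n+1)^{2k}\cdot n^c\cdot(2n+1)^{4c}=n^{O(k)},$$
and $\mathcal F$ is computable within the stated time.

**$\mathcal F$ has the required property.** Take $\Gamma,\sigma,\delta,C$ from Lemma 4.14. Choose $T\in\mathcal T$ with $C\subseteq T$, and a model $a$ of $\Psi\wedge\sigma\wedge\delta$.

Let $\lambda$ be the restriction of $a$ to $\Gamma_T$. Let $\zeta$ be a selection for $Z(T)$ that consists of literals true in $a$ and agrees with $\sigma$ on $\Gamma\cap Z(T)$. Put
$$\pi=\lambda\cup\delta\cup\zeta.$$
Then $\pi\in\mathcal F$, it fixes $Z(T)$, and $a$ satisfies $\Psi\wedge\pi$.

Let $a^*$ be a $T$-best model of $\Psi\wedge\pi$. Apply Lemma 4.8, using $a$ on each part $K$ such that $I(K)$ contains a clause in $\Gamma$, and $a^*$ on the other parts. This is permitted because $\lambda$ fixes $B(K)$ for the former parts. We obtain a $T$-best model $g$ of $\Psi\wedge\pi$.

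We claim that $g$ satisfies $\sigma$. The literal selected by $\sigma$ for a variable lies in $\lambda$. The literal selected for a clause in $Z(T)$ lies in $\zeta$. The literal selected for a clause in some $I(K)$ lies in $K\cup T$ and is true in $a$, so it is true in $g$.

Thus $g$ satisfies $\Psi\wedge\sigma\wedge\delta$, and so it falsifies $C$. But $C\subseteq T$ and $g$ is $T$-best. Hence every model of $\Psi\wedge\pi$ falsifies $C$. This proves Theorem 4.2, and with it Theorems 3.8, 3.5 and 3.6. ∎

## 5 Additional Properties of Lifting

### 5.1 The Size of Minimal Unsatisfiable Formulas

A minimal unsatisfiable formula on $n$ variables can have $2^n$ clauses. Obstructions are the only cause of this growth.

**Corollary 5.1.** *A minimal unsatisfiable $k$-free formula on $n$ variables has $n^{O(k)}$ clauses. Hence, for every minor-closed class $\mathbb K$, either $\mathrm{SAT}(\mathbb K)$ is NP-hard or the minimal unsatisfiable members of $\mathbb K$ have size polynomial in their number of variables.*

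*Proof.* The unsatisfiable subset returned in Theorem 3.8 must be the whole formula. The second statement follows from the two cases in the proof of Theorem 3.5. ∎

**Proposition 5.2.** *For all $q\ge1$ and $m\ge2$, there is an unsatisfiable $2q$-free formula on $qm$ variables whose unsatisfiable subsets all have at least $m^q$ clauses. Every deterministic algorithm that decides $2q$-free formulas in the setting of Theorem 3.8 makes at least $m^q$ conflict-oracle calls on it.*

*Proof.* Take $q$ disjoint positive clauses of $m$ variables each. Add all $m^q$ negative clauses that choose one variable from each positive clause. The resulting formula $\Phi$ is unsatisfiable. If a negative clause $C$ is removed, making exactly its variables true gives a model.

A $2q$-obstruction has at least $4q$ variables. Each occurs positively, and all clauses have at most three literals. So more than $q$ of its clauses contain a positive literal, and it cannot be a reduct of $\Phi$.

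Finally, suppose that an algorithm halts without having received some negative clause $C$. Then all the answers it has seen are also valid for $\Phi\setminus\{C\}$, which is $2q$-free and satisfiable. ∎

Thus the exponent in Theorem 3.8 and Corollary 5.1 must grow linearly with $k$.

### 5.2 Literal Deletion Is Needed

**Proposition 5.3.** *There is a polynomial class that is closed under renaming, clause deletion, smoothing and the application of partial assignments, and whose lift has an NP-hard satisfiability problem.*

*Proof.* Take the formulas in which all clauses have the same set of variables. If this set has size $s$, such a formula is unsatisfiable iff it has $2^s$ clauses. Smoothing never applies, and the other closure properties are immediate.

For any NC formula $\varphi$ on $p_1,\dots,p_n$, put
$$\varphi'=\varphi\vee(p_1\wedge\overline{p_1})\vee\dots\vee(p_n\wedge\overline{p_n}).$$
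Then $\varphi'\equiv\varphi$, and every member of $cl(\varphi')$ mentions all $n$ variables. So $\varphi'$ belongs to the lift. ∎

## 6 Related Work

### 6.1 Non-Clausal Reasoning

**Lifting particular classes.** The question answered here, and the idea of defining an NC class through its clausal form, come from Imaz [8]. The Horn case has been extended to many-valued and possibilistic logics [9, 10]. For the Horn class, polynomiality can also be obtained from a polarity-based translation in the style of Plaisted and Greenbaum [16]. To our knowledge, no earlier theorem lifts an arbitrary solver for an arbitrary minor-closed class.

**Classes decided by propagation.** A conflict oracle can simulate unit propagation. So classes decided by propagation and look-ahead can be lifted directly, and we do not claim that they require our method. One example is SLUR [18], which is not hereditary and lies outside Theorems 3.5 and 3.6. Our theorems make no assumption about how the clausal solver works.

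**Implicit constraints.** Succinct representations usually make problems harder [6]. The best-known exception is the equivalence of separation and optimization in linear programming [7], and Theorem 3.8 is a Boolean result in that spirit. Adding violated constraints on demand is a standard technique, used for example by Clarkson [3] and in lazy clause generation [15]. The new ingredient here is the choice of queries in Theorem 4.2.

### 6.2 Clausal Formulas

**Closure conditions and minors.** Polynomial classes closed under deleting clauses and variables are central to Truemper's work [20]. Excluded topological minors have been studied for binary constraint problems [4] and for graphs supporting unsatisfiable 2-CNFs [12].

The closest structural result we know is due to Yolov [22], who bounds the number of minimal transversals of a clutter of bounded rank without a large matching minor, and applies this to satisfiability. That work concerns explicitly given sets of bounded size. Here clauses have unbounded width and are accessible only through an oracle.

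**Paths and matchings.** The alternating paths of Lemma 4.4 are a version of the paths used for relevance by Plaisted and Yahya [17] and for variable dependencies by Van Gelder [21]. Our closed sets come from Tutte–Berge sets. The nesting property (1) belongs to Lovász's theory of saturated graphs [14]. We included its proof for completeness.

## 7 Future Work

**Hereditary classes.** Theorem 3.6 leaves a gap between polynomial and quasi-polynomial time. We do not know whether a standard complexity assumption implies that every polynomial hereditary class has a polynomial lift.

**Recognition.** Our results treat membership in the lift as a promise. It remains to determine when polynomial recognition also transfers from a class to its lift.

**Other logics.** The matching graph uses the fact that a variable has two complementary literals. An extension to signed many-valued logic would need a replacement for it.

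## 8 Conclusion

We have shown that the polynomiality of Horn non-clausal formulas is an instance of a general principle:

1. For every minor-closed clausal class, satisfiability for the class and for its lift are polynomial-time Turing equivalent.
2. Under non-uniform ETH, every polynomial hereditary class has a quasi-polynomial lift.
3. A $k$-free formula can be decided in $n^{O(k)}$ steps with a conflict oracle and a solver for its reducts. In this model the exponent is optimal up to a constant factor.
4. Without closure under literal deletion, a polynomial class can have an NP-hard lift.
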